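# The Value of an Anomaly: A Sharp Exchange Rate Between Classes for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training sets for anomaly detection are usually rebalanced, and the best class proportion is known to vary with the learning rule. We ask which proportion the data themselves favor. Anomalies are the inputs beyond an unknown hyperplane, and they have a given probability $\rho_0<1/2$. We prove that one anomaly carries at least $(1-\rho_0)/\rho_0$ times as much information about the hyperplane as one normal example. This holds for every prior on its direction, every rotation-invariant input law, every dimension $N\ge3$, and whatever data were seen before. The constant is sharp. A training set made only of anomalies therefore maximizes both the information and the probability of exact recovery, even among adaptive designs. For Gaussian inputs in the proportional limit, it also maximizes the Bayes-optimal overlap and balanced accuracy, for general product priors. The finite-dimensional results follow from a new inequality for the order statistics of arbitrarily correlated projections.

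## 1 INTRODUCTION

When one class is rare, whoever assembles a training set must choose its proportions, and the usual choice is half and half. Pezzicoli, Ros, Landes and Baity-Jesi [1] examined this choice in a teacher–student model of anomaly detection. All inputs come from one Gaussian distribution, and a hyperplane cuts off the anomalies. Their replica calculation puts the best proportion on either side of one half, depending on the parameters.

They give a geometric reason to prefer anomalies: the density of anomalies at the boundary exceeds that of normal examples by a factor $(1-\rho_0)/\rho_0$ [1, App. B]. When their student is told the teacher's bias, their numerical solution favors anomalies alone [1, App. E].

The boundary density governs learning only once the teacher has been approximately located. It says little about small samples, or about a posterior split among distant candidates. We show that the same factor is nevertheless an exact lower bound on the relative value of an anomaly, at every stage of learning and for every prior.

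**Contributions.**

1. We prove a **sharp exchange rate between the classes** (Theorem 2). It is non-asymptotic and survives random label flips.
2. We **solve the design problem**. Anomalies alone are optimal for information and exact recovery at every finite size (Corollary 3), and for overlap and test error in the proportional limit (Theorem 6).
3. We prove an **inequality for order statistics** that holds under arbitrary correlations (Theorem 1). It also shows that the Bayes classifier always has precision at least as large as its recall (Corollary 5).

**Related work.** The effect of class proportions has been studied empirically [2], by replica methods for two-population data [3], through minimax rates [4], and through rare-event asymptotics [5]. For Gaussian halfspaces, Mazumdar, Mukherjee and Vardhan [6] show that averaging the minority class attains the optimal sample size up to logarithms. These results concern particular estimators or orders of growth. We know of no earlier comparison of the two classes that holds for all priors at finite size.

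Measuring information by the volume of the version space goes back to [7]. Comparing two channels over all input laws is the "more capable" order of Körner and Marton [8]. Our planar lemma is an elementary known case of the bounds on $(\le k)$-levels [9, 10], and we include its proof. The conditioning in Proposition 4 is the one used for Gaussian maxima in [11]. Theorem 6 builds on the formula of Barbier et al. [12]. The corresponding replica prediction for non-uniform inputs appears in [13].

## 2 FRAMEWORK

### 2.1 Type of Imbalance

We work with what [1] calls anomaly detection imbalance. There is a single population, and the labeling rule fixes the anomaly rate $\rho_0$. The fraction $\rho_{\rm train}$ of anomalies in the training set is chosen freely.

### 2.2 Model

**Problem Setting.** The input $S\in\mathbb R^N$, $N\ge3$, has a rotation-invariant law $\mu$. The teacher is a unit vector $w^0$ drawn from an arbitrary prior $\pi$, together with a fixed bias $b_0=-\tau<0$. An input is anomalous if $w^0\cdot S>\tau$. The rate
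$$\rho_0=\mu\{w\cdot S>\tau\}<1/2$$
is the same for all unit vectors $w$, and we assume it is positive. The model of [1] has Gaussian $\mu$ and uniform $\pi$. Elliptical inputs reduce to this setting by whitening.

**Training sets.** Given $w^0$, a training set $D$ consists of $P_+$ independent draws from $\mu$ conditioned to be anomalous and $P_-$ conditioned to be normal. Its likelihood is constant on the version space, the set of teachers consistent with $D$. The posterior is therefore $\pi$ restricted to that set, and
$$\mathcal I(P_+,P_-):=I(w^0;D)=-\mathbb E\log\pi(\text{version space}).$$
For a countably supported prior, $\mathcal E(P_+,P_-)$ denotes the least probability of misidentifying $w^0$ from $D$.

**Informative samples.** Let
$$p(S)=\pi\{w:w\cdot S>\tau\},\qquad \eta(u)=-u\log u .$$
An anomaly leaves a fraction $p(S)$ of the prior alive, and a normal example leaves $1-p(S)$. The information carried by one example of each class is thus
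$$I_+=\frac{\mathbb E\,\eta(p(S))}{\rho_0},\qquad I_-=\frac{\mathbb E\,\eta(1-p(S))}{1-\rho_0},\qquad S\sim\mu. \tag{1}$$
A posterior is itself a prior, so any statement valid for all $\pi$ also holds conditionally on earlier data.

## 3 THEORETICAL ANALYSIS

### 3.1 Geometric Approach

By (1), we must compare $\eta(p)$ with $\eta(1-p)$. Their difference changes sign at $p=1/2$, so no pointwise comparison is possible. Call $\psi:[0,1]\to\mathbb R$ *admissible* if it is continuous, concave on $[0,1/2]$, and satisfies $\psi(0)=0$ and $\psi(1-u)=-\psi(u)$.

**Theorem 1.**

(a) *Let $w_1,\dots,w_n$ be unit vectors, and let $G_{(1)}\ge\dots\ge G_{(n)}$ be the ordered values of $w_i\cdot S$. For $1\le k\le n/2$,*
$$\frac1k\sum_{j=1}^k\mathbb P\big(|G_{(j)}|>\tau\big)\ \ge\ 2\rho_0 .$$

(b) *For every prior $\pi$ and every admissible $\psi$, we have $\mathbb E\,\psi(p(S))\ge0$. Equality holds if $\pi$ is supported on two points.*

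The proof is in App. A. We project the $w_i$ onto a random plane and apply a counting lemma around a base point. This gives a weighted inequality for each position of the base point. One particular average over these positions turns the weight into exactly the indicator of $[-\tau,\tau]$.

Part (a) applies to any centered Gaussian vector with unit variances. For odd $n$, take $k=(n-1)/2$. Since the $n$ probabilities sum to $2n\rho_0$, the median satisfies $\mathbb P(\text{median}>\tau)\le\rho_0$. So the median of one-sided Gaussian $p$-values is valid at levels below $1/2$ under any correlation. Under general dependence it must be doubled [14].

### 3.2 Theoretical Results

**The value of an anomaly.**

**Theorem 2.** *For every prior,*
$$I_+\ \ge\ \frac{1-\rho_0}{\rho_0}\,I_- ,$$
*with equality for every two-point prior. If labels are flipped independently with probability $\nu<1/2$, and examples are selected by their observed label, the same holds with $\rho_0$ replaced by $\nu+(1-2\nu)\rho_0$.*

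**Optimal train imbalance.**

**Corollary 3.** *For every prior, the following hold.*

1. *At fixed $P_++P_-$, $\mathcal I$ is nondecreasing and $\mathcal E$ is nonincreasing in $P_+$. No rule that chooses the class of each example adaptively does better than choosing only anomalies.*
2. *$\mathcal I(P_++1,P_-)\ge\mathcal I(P_+,P_-+m)$ for every integer $0\le m\le(1-\rho_0)/\rho_0$.*
3. *Deleting all normal examples from an i.i.d. labeled sample of the population retains at least half of its information about $w^0$. The factor one half is sharp.*

For example, at $\rho_0=1\%$ one anomaly is worth at least 99 normal examples, whatever is already known about the teacher.

**Dependence on the intrinsic imbalance.**

**Proposition 4.** *For Gaussian inputs and every prior, $I_+$ is nondecreasing and $I_-$ is nonincreasing in $|b_0|$.*

**Misses and false alarms.** Given a training set, let $p$ be computed from the posterior. If a miss costs $1-\beta$ and a false alarm costs $\beta$, the Bayes risk on the population is
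$$L(\beta)=\mathbb E\min\{(1-\beta)p,\ \beta(1-p)\}.$$
The choice $\beta=1/2$ measures accuracy, and $\beta=\rho_0$ measures balanced accuracy.

**Corollary 5.** *For every prior and every training set, $L(\beta)\ge L(1-\beta)$ when $\beta\le1/2$. The Bayes classifier $\{p>1/2\}$ flags a set of mass at most $\rho_0$. If this mass is positive, its posterior expected precision is at least its posterior expected recall.*

These four statements are proved in App. B.

**Overlap in high dimension.** Let $\mu$ be standard Gaussian and $w^0=\bar w/|\bar w|$. The $\bar w_j$ are i.i.d. and nonconstant, with $\mathbb E\bar w_j^2=1$ and finite third moment. (Define $w^0$ arbitrarily if $\bar w=0$.) Gaussian entries give the spherical teacher, and binary and sparse teachers are also covered.

Let $N\to\infty$ with $P_\pm/N\to\alpha_\pm$, not both zero. Write $R_N$ for the largest expected overlap $\mathbb E[\hat w\cdot w^0]$ of a unit-norm estimator. For independent standard normals $V,W$ and $q\in[0,1]$, set
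$$p_q=\mathbb P\big(\sqrt q\,V+\sqrt{1-q}\,W>\tau\mid V\big),\qquad j(q)=\sup_{r\ge0}\Big\{I(\bar w_1;\sqrt r\,\bar w_1+W)-\frac{r(1-q)}2\Big\},$$
$$F(q)=j(q)+\alpha_+\frac{\mathbb E\,\eta(p_q)}{\rho_0}+\alpha_-\frac{\mathbb E\,\eta(1-p_q)}{1-\rho_0}.$$
Let $q_{\min}\le q_{\max}$ be the extreme minimizers of $F$. Let $L_q(\beta)$ be the risk computed with $p_q$, which is nonincreasing in $q$.

**Theorem 6.**

(a) *All limit points of $R_N^2$ lie in $[q_{\min},q_{\max}]$. All limit points of the Bayes risk, averaged over $D$, lie in $[L_{q_{\max}}(\beta),L_{q_{\min}}(\beta)]$.*

(b) *Replace $(\alpha_+,\alpha_-)$ by $(\alpha_++\delta,\alpha_--\delta')$, where $\delta>0$ and $0\le\delta'\le\min\{\alpha_-,\,\delta(1-\rho_0)/\rho_0\}$. Then the new $q_{\min}$ is at least the old $q_{\max}$. The inequality is strict for the spherical teacher.*

Taking $\delta'=\delta$ shows that $\rho_{\rm train}=1$ is optimal for the overlap and for every cost-weighted error. This holds at every data abundance $\alpha=\alpha_++\alpha_-$.

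For the spherical teacher, as $\alpha\to\infty$, the limiting Bayes misclassification rate satisfies
$$2L(1/2)\sim\frac{c}{\alpha_+/\rho_0+\alpha_-/(1-\rho_0)},\qquad c=\frac{\sqrt{2/\pi}}{\int\varphi^2/\Phi}\approx0.88, \tag{2}$$
where $\varphi,\Phi$ are the standard normal density and distribution function. The exchange rate is thus attained in the model of [1]. In this regime, a balanced set needs $2(1-\rho_0)$ times as many examples as a set of anomalies. At $\rho_0=1/2$, (2) reduces to the classical $0.442/\alpha$ [15]. The proofs are in App. C.

## 4 DISCUSSION

The student of [1] samples its bias from a flat prior and does not account for the imposed class proportions, so it does not sample the posterior. Theorem 6 shows that its interior optimum belongs to that learning rule. With the same number of examples, the best learner gains from every normal example that is replaced by an anomaly.

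Rarity alone does not explain the exchange rate. Take four inputs $0,1,2,3$ with masses $0.28,0.24,0.24,0.24$, and three equally likely rules, where rule $i$ flags $\{1,2,3\}\setminus\{i\}$. Then $\rho_0=0.48$, yet
$$I_+=\log\tfrac32\approx0.41\qquad\text{and}\qquad I_-=\tfrac6{13}\log3\approx0.51 .$$
Theorem 1 uses the geometry of halfspaces to exclude such configurations.

The exact comparison also needs a common bias. Take two teachers with the same direction, and put prior mass $\varepsilon$ on the one with the larger threshold. For Gaussian inputs, $I_+=O(\varepsilon)$, while $I_-$ has order $\varepsilon\log(1/\varepsilon)$.

This exception has little effect on design. If $b_0$ takes one of $M$ negative values, then $I(w^0,b_0;D)$ is within $\log M$ of $I(w^0;D\mid b_0)$. Anomalies alone are then optimal up to $\log M$. In the proportional limit such a bias can be identified. The average of $S^\ell\cdot S^{\ell'}$ over distinct pairs within a class has variance $O(1/N)$, and its mean is strictly monotone in $b_0$.

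Our results concern optimal inference with a known input law, and make no claim about running time. We have not proved that the overlap is monotone at finite $N$ for every prior. That question, and the case of label noise that depends on the margin, remain open.

## 5 CONCLUSION

For halfspace anomalies under a rotation-invariant law, the most informative training set does not depend on the prior, the dimension or the sample size. It contains only anomalies. Each is worth at least $(1-\rho_0)/\rho_0$ normal examples, and no larger factor holds in general.

# Appendix

## A THE ORDER-STATISTIC INEQUALITY

### A.1 A planar count

**Lemma 7.** *Let $o,z_1,\dots,z_n$ be points in the plane, with no two $z_i$ on a common line through $o$. Call $z_i$ extreme if one of the open half-planes bounded by the line through $o$ and $z_i$ contains fewer than $k$ of the points. If $k\le n/2$, at most $2k$ points are extreme.*

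*Proof.* Suppose some point is extreme. Then some open half-plane, with $o$ and no $z_i$ on its boundary, contains at most $k$ points. Rotate it about $o$ through half a turn. It ends with at least $n-k$ points. Each point crosses the boundary exactly once, changing the count by one.

For each $r\in\{k,\dots,n-k-1\}$, some crossing therefore takes the count from $r$ to $r+1$. The point responsible has $r\ge k$ points on one side of its line and $n-1-r\ge k$ on the other. This gives $n-2k$ distinct points that are not extreme. ∎

### A.2 Random projections

Here $S$ is uniform on the unit sphere and the $w_i$ are distinct. Let $G_i=w_i\cdot S$, and let $f$ be their common density. Let $\xi_i(x)$ indicate that $w_i\cdot x$ is among the $k$ largest or the $k$ smallest of the $n$ projections.

Let $T$ be the first coordinate of a uniform unit vector in $\mathbb R^{N-1}$, and define
$$K(y)=\mathbb E\Big|1+\frac{T}{\sqrt{1-y}}\Big|\quad(0<y<1),\qquad K(y)=0\quad(y\ge1).$$

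**Lemma 8.** *For every $0<y<1$,*
$$\mathbb E\,K\Big(\frac{y}{1-G_i^2}\Big)=1, \tag{3}$$
$$\sum_{i=1}^n\mathbb E\Big[\xi_i(S)\,K\Big(\frac{y}{1-G_i^2}\Big)\Big]\le2k. \tag{4}$$

*Proof.* Let $(u,v)$ be a uniformly random orthonormal pair in $\mathbb R^N$. Put
$$z_j=(w_j\cdot u,\ w_j\cdot v),\qquad a=\sqrt{1-y},\qquad o=(a,0).$$
Fix $i$. Almost surely, the line through $o$ and $z_i$ has a unique unit normal $e=(\cos\theta,\sin\theta)$ with $0<\theta<\pi$. Define the unit vector $x_i=u\cos\theta+v\sin\theta$. Then $w_j\cdot x_i=z_j\cdot e$ for all $j$, and in particular
$$t:=w_i\cdot x_i=o\cdot e=a\cos\theta .$$

We compute the law of $x_i$. Applying to $(u,v)$ an orthogonal map that fixes $w_i$ preserves the law of the pair. It leaves $z_i$, $\theta$ and $t$ unchanged, and it acts on $x_i$ by the same map. Given $t$, the vector $x_i$ is therefore uniform on $\{|x|=1,\ w_i\cdot x=t\}$.

To find the law of $t$, write $z_i=te+\sigma e^\perp$ with $e^\perp=(-\sin\theta,\cos\theta)$. Then $z_i-o=(\sigma+a\sin\theta)e^\perp$, so the area element is $|\sigma+a\sin\theta|\,d\sigma\,d\theta$. The density of $z_i$ is rotation invariant. At this point it equals $f(t)g_t(\sigma)$, where $g_t$ is the density of $\sqrt{1-t^2}\,T$.

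Since $|dt|=a\sin\theta\,d\theta$ and $a\sin\theta=\sqrt{a^2-t^2}$, the density of $t$ on $(-a,a)$ is
$$f(t)\,\frac{\mathbb E\big|\sqrt{1-t^2}\,T+\sqrt{a^2-t^2}\big|}{\sqrt{a^2-t^2}}=f(t)\,K\Big(\frac{y}{1-t^2}\Big).$$
Hence $x_i$ has density $K\big(y/(1-(w_i\cdot x)^2)\big)$ with respect to the uniform law. This proves (3).

By absolute continuity, $w_j\cdot x_i\ne w_i\cdot x_i$ for all $j\neq i$ almost surely, so Lemma 7 applies to $o,z_1,\dots,z_n$. The point $z_i$ is extreme exactly when $\xi_i(x_i)=1$. Thus $\sum_i\xi_i(x_i)\le2k$, and taking expectations gives (4). ∎

### A.3 Proof of Theorem 1

**Part (a).** Condition on $|S|$. Radii at most $\tau$ contribute zero to both sides. After rescaling, we may assume that $S$ is uniform on the unit sphere and $0<\tau<1$. The probabilities are continuous in the $w_i$, so we may also take the $w_i$ distinct.

Let $G'$ have density $f$ and be independent of $S$. When $|G'|<\tau$, apply (4) with $y=(1-\tau^2)/(1-G'^2)$. When $|G'|\ge\tau$, the left side of (4) vanishes for this $y$. Averaging over $G'$ gives
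$$\sum_i\mathbb E\Big[\xi_i(S)\,K\Big(\frac{1-\tau^2}{(1-G_i^2)(1-G'^2)}\Big)\Big]\le2k\,(1-2\rho_0).$$

The kernel is symmetric in $G_i$ and $G'$, so we now integrate over $G'$ first. If $|G_i|<\tau$, the integral equals one, by (3) with $y=(1-\tau^2)/(1-G_i^2)$. Otherwise it is zero. Therefore
$$\sum_i\mathbb P\big(\xi_i(S)=1,\ |G_i|<\tau\big)\le2k(1-2\rho_0).$$
The symmetry $S\mapsto-S$ shows that $G_{(n+1-j)}$ has the law of $-G_{(j)}$. The left side thus equals $2\sum_{j\le k}\mathbb P(|G_{(j)}|<\tau)$, which proves (a).

**Part (b).** First let $\pi$ be the empirical measure of $n=2m$ unit vectors. Put $d_j=\psi(j/n)-\psi((j-1)/n)$. Admissibility gives
$$d_{n+1-j}=d_j,\qquad d_1\ge\dots\ge d_m,\qquad \sum_{j\le m}d_j=\psi(1/2)=0 .$$
Let $A_j=\mathbb P(|G_{(j)}|>\tau)-2\rho_0$ and $B_k=\sum_{j\le k}A_j$. Part (a) gives $B_k\ge0$ for $k\le m$. Also $B_m=0$, because $\sum_{j\le n}A_j=0$ and $A_{n+1-j}=A_j$.

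We have $\psi(p)=\sum_jd_j\mathbf 1\{G_{(j)}>\tau\}$. Pairing $j$ with $n+1-j$ and summing by parts,
$$\mathbb E\,\psi(p)=\sum_{j\le m}d_jA_j=\sum_{k<m}(d_k-d_{k+1})B_k\ge0 .$$
For a general prior, draw the $w_i$ independently from $\pi$. The law of large numbers and bounded convergence give the result as $m\to\infty$.

Finally, suppose $\pi$ has weights $s$ and $1-s$ on two halfspaces $H_1,H_2$. Then
$$\mathbb E\,\psi(p)=\psi(s)\big[\mu(H_1\setminus H_2)-\mu(H_2\setminus H_1)\big]=0,$$
since $\mu(H_1)=\mu(H_2)$. ∎

## B INFORMATIVE SAMPLES AT FINITE SIZE

**Proof of Theorem 2.** Let $\psi(u)=\eta(u)-\eta(1-u)$. Its second derivative is $1/(1-u)-1/u\le0$ on $(0,1/2]$, so it is admissible. By (1),
$$\rho_0I_+-(1-\rho_0)I_-=\mathbb E\,\psi(p),$$
and Theorem 1(b) applies.

With flips, put $h=\nu+(1-2\nu)\mathbf 1\{w^0\cdot S>\tau\}$, $\tilde p=\nu+(1-2\nu)p$ and $\rho=\mathbb Eh$. Then
$$\rho I_+=\mathbb E\,\eta(\tilde p)-\mathbb E\,\eta(h),\qquad(1-\rho)I_-=\mathbb E\,\eta(1-\tilde p)-\mathbb E\,\eta(1-h).$$
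Their difference is $\mathbb E\,\psi_\nu(p)$, where $\psi_\nu(u)=\psi(\nu+(1-2\nu)u)-(1-2u)\psi(\nu)$. This function is again admissible. ∎

**Proof of Corollary 3.** We use the standard diminishing-returns inequality. If $S,D,D'$ are independent given $w^0$, then
$$I(w^0;S\mid D,D')\le I(w^0;S\mid D). \tag{5}$$

*Part 1.* Condition on all examples but one and apply Theorem 2 to the posterior. This proves the monotonicity of $\mathcal I$.

For $\mathcal E$, order the posterior weights as $\pi_1\ge\pi_2\ge\cdots$. Let $H_i$ be the corresponding halfspaces, and put $c_m=\pi_m-\pi_{m+1}\geq0$. After one more example, the best guess is the first consistent teacher. An anomaly and a normal example therefore increase the success probability by, respectively,
$$\frac1{\rho_0}\sum_mc_m\Big[\mu\Big(\bigcup_{i\le m}H_i\Big)-\rho_0\Big]\qquad\text{and}\qquad\frac1{1-\rho_0}\sum_mc_m\Big[\rho_0-\mu\Big(\bigcap_{i\le m}H_i\Big)\Big].$$
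Theorem 1(a) with $k=1$ says that $\mu(\bigcup_{i\le m}H_i)+\mu(\bigcap_{i\le m}H_i)\ge2\rho_0$ for $m\ge2$, and equality holds for $m=1$. So the first gain is at least $(1-\rho_0)/\rho_0$ times the second.

For adaptive rules, use induction on the number of examples, simultaneously for all priors. After the first example, the induction hypothesis shows that continuing with anomalies is optimal. The resulting design is not adaptive, so monotonicity applies.

*Part 2.* By (5), the gain from $m$ further normal examples is at most $m$ times the gain from the first. By Theorem 2, this is at most the gain from one anomaly.

*Part 3.* Let $D_t$ be the first $t$ labeled examples. Let $D_t^+$ be the same sequence with the normal inputs deleted. The labels are independent of $w^0$. Write $I_\pm(D)$ for the quantities (1) computed from the posterior and averaged over $D$. The chain rule, Theorem 2 and (5) give
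$$I(w^0;D_n)=\sum_{t<n}\big[\rho_0I_+(D_t)+(1-\rho_0)I_-(D_t)\big]\le2\sum_{t<n}\rho_0I_+(D_t^+)=2I(w^0;D_n^+).$$
Equality holds for $n=1$ and a two-point prior. ∎

**Proof of Proposition 4.** By the approximations in A.3, it suffices to treat $\pi$ uniform on $n$ distinct points. Let $r_i=\#\{j:G_j>G_i\}$ and $d(r)=\eta((r+1)/n)-\eta(r/n)$. The function $d$ is decreasing, and
$$\eta(p)=\sum_i\mathbf 1\{G_i>\tau\}\,d(r_i).$$
Write $S=tw_i+S_\perp$, where $S_\perp$ is independent of $t=G_i$. Then $G_j>G_i$ exactly when $w_j\cdot S_\perp>t(1-w_i\cdot w_j)$. So $r_i$ is nonincreasing in $t$, and
$$\lambda(t)=\sum_i\mathbb E[d(r_i)\mid G_i=t]$$
is nondecreasing. Hence $I_+(\tau)=\mathbb E[\lambda(G_1)\mid G_1>\tau]$ is nondecreasing on all of $\mathbb R$. Finally, $I_-(\tau)=I_+(-\tau)$. ∎

**Proof of Corollary 5.** For $\beta<1/2$, the function
$$\psi_\beta(u)=\min\{(1-\beta)u,\beta(1-u)\}-\min\{\beta u,(1-\beta)(1-u)\}$$
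is admissible, because its second term is linear on $[0,1/2]$. This proves the first claim.

As $\beta\uparrow1/2$, the ratio $\psi_\beta(u)/(1-2\beta)$ stays bounded and tends to $u\mathbf 1\{u<1/2\}-(1-u)\mathbf 1\{u>1/2\}$. Hence
$$\mathbb E[p;\,p\le1/2]\ge\mathbb E[1-p;\,p>1/2].$$
Since $\mathbb Ep=\rho_0$, this is equivalent to $\mu\{p>1/2\}\le\rho_0$. Precision and recall divide the same true-positive mass by $\mu\{p>1/2\}$ and by $\rho_0$, respectively. ∎

## C THE PROPORTIONAL LIMIT

Throughout, $Z=\sqrt q\,V+\sqrt{1-q}\,W$. We use two published results.

**Mutual information formula** [12, Theorem 1 and its corollary]. Let $\bar w$ be as in Section 3.2. Let $X$ be an $M\times N$ standard Gaussian matrix with $M/N\to a>0$. Let the labels $Y_\ell=\chi(X_\ell\cdot\bar w/\sqrt N,A_\ell)$ take finitely many values, where the $A_\ell$ are i.i.d. and $\chi(\cdot,A)$ is almost surely continuous almost everywhere. Then
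$$\frac1NI(\bar w;Y\mid X)\to\min_{q\in[0,1]}\big\{j(q)+a\,I(Z;\chi(Z,A)\mid V)\big\}. \tag{6}$$

**Slepian's inequality** [16]. For a centered Gaussian vector with unit variances, the probability that all coordinates are at most $\tau$ is nondecreasing in the correlations. So is the probability that all exceed $\tau$.

### C.1 Information with prescribed class proportions

Let $h\ge0$ be bounded and piecewise continuous, with $\mathbb Eh(Z)=1$. An *$h$-example* is an input with density $h(w^0\cdot S)$ relative to $\mu$. Define the continuous function
$$\ell_h(q)=\mathbb E\,\eta\big(\mathbb E[h(Z)\mid V]\big)-\mathbb E\,\eta(h(Z)).$$
The two classes give $\ell_+(q)=\mathbb E\,\eta(p_q)/\rho_0$ and $\ell_-(q)=\mathbb E\,\eta(1-p_q)/(1-\rho_0)$.

**Lemma 9.** *If $D$ contains $\alpha_kN+o(N)$ $h_k$-examples for each of finitely many $k$, then*
$$\frac1NI(w^0;D)\to\min_q\Big\{j(q)+\sum_k\alpha_k\ell_{h_k}(q)\Big\}.$$

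*Proof.* Draw $\lfloor N/\varepsilon\rfloor$ Gaussian inputs. Give an input $S$ the label $k$ with probability $\varepsilon\alpha_kh_k(w^0\cdot S)$, and the label $0$ otherwise. Implemented with a uniform variable $A$, this rule meets the continuity condition in (6).

Replacing $w^0$ by $\bar w/\sqrt N$ changes each label with probability $o(1)$. It therefore changes $H(Y\mid X)$ and $H(Y\mid X,\bar w)$ by $o(N)$, so (6) also holds for the normalized teacher.

The labels are independent of $w^0$. Given the labels, the inputs are independent $h_k$-examples and $h_0$-examples, where $h_0=1+O(\varepsilon)$ uniformly. Thus $I(w^0;Y\mid X)=I(w^0;X\mid Y)$.

One $h$-example adds at most $\mathbb E[h(Z)\log h(Z)]$ to the information. For $h_0$ this is $O(\varepsilon^2)$, so all inputs labeled $0$ together add $O(\varepsilon N)$. Fluctuations in the other counts contribute $o(N)$.

Finally, uniformly in $q$,
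$$I(Z;\chi(Z,A)\mid V)=\varepsilon\sum_k\alpha_k\ell_{h_k}(q)+O(\varepsilon^2).$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### C.2 Proof of Theorem 6(b)

Let $U=(\sqrt q\,V-\tau)/\sqrt{1-q}$, so that $p_q=\Phi(U)$. With $\sqrt q\,V$ realized as a Brownian motion, $p_q$ is a martingale with quadratic variation $\varphi(U)^2\,dq/(1-q)$. In particular, $L_q(\beta)$ is nonincreasing in $q$. Itô's formula gives, for $q<1$,
$$-\rho_0\,\ell_+'(q)=\frac{\mathbb E[\varphi(U)^2/\Phi(U)]}{2(1-q)},\qquad-(1-\rho_0)\,\ell_-'(q)=\frac{\mathbb E[\varphi(U)^2/\Phi(-U)]}{2(1-q)}. \tag{7}$$
The difference of the two integrands is odd in $U$ and positive for $U<0$. Since $U$ is Gaussian with negative mean,
$$\rho_0\ell_+'<(1-\rho_0)\ell_-'<0 .$$

The change of design adds $\delta\ell_+-\delta'\ell_-$ to $F$, and this function is strictly decreasing. Adding a strictly decreasing function moves every minimizer weakly to the right of every old one.

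For the spherical teacher, $j(q)=-\frac12\log(1-q)-\frac q2$. All minimizers are then interior and solve
$$\frac q{1-q}=-2\big(\alpha_+\ell_+'(q)+\alpha_-\ell_-'(q)\big). \tag{8}$$
No $q$ solves (8) for both designs, so the inequality is strict. ∎

### C.3 Proof of Theorem 6(a)

Suppose first that $F$ has a unique minimizer $q^*$. Let $w^1,w^2,\dots$ be independent posterior samples, and put $Q_{ab}=w^a\cdot w^b$.

**Information increments.** Let $\Delta_h$ be the information in one additional $h$-example. By (5), it is at least the average gain from $\lfloor\varepsilon N\rfloor$ additional ones. Lemma 9 gives $\liminf\Delta_h\ge\ell_h(q_\varepsilon)$, where $q_\varepsilon$ minimizes $F+\varepsilon\ell_h$. Since $F$ is lower semicontinuous, $q_\varepsilon\to q^*$ as $\varepsilon\to0$. Hence
$$\liminf_N\Delta_h\ge\ell_h(q^*). \tag{9}$$
For a class with $\alpha_\pm>0$, removing $\lfloor\varepsilon N\rfloor$ examples gives the reverse bound. For such a class, the increment converges to $\ell_\pm(q^*)$.

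**Upper bound on the overlap.** Take $h=1+\lambda g$, with $g$ bounded, continuous and of Gaussian mean zero. Let $C_g(q)=\mathbb E[g(G)g(G')]$ for standard normals with correlation $q$. Uniformly in $N$,
$$\Delta_h=\frac{\lambda^2}2\big(C_g(1)-\mathbb E\,C_g(Q_{12})\big)+O(\lambda^3),\qquad\ell_h(q)=\frac{\lambda^2}2\big(C_g(1)-C_g(q)\big)+O(\lambda^3).$$
Letting $\lambda\to0$ in (9) gives $\limsup\mathbb E\,C_g(Q_{12})\le C_g(q^*)$.

Approximate the normalized Hermite polynomial of degree $m$ in Gaussian $L^2$ by such functions $g$. This yields $\limsup\mathbb E\,Q_{12}^m\le(q^*)^m$ for every $m\ge1$. Large even $m$ show that $|Q_{12}|\le q^*+o(1)$ in probability.

**Convergence.** Suppose $\alpha_+>0$, and compute $p$ from the posterior. The moment $\mathbb E(1-p)^m$ is the probability that $w^1\cdot S,\dots,w^m\cdot S$ are all at most $\tau$. By the overlap bound and Slepian's inequality,
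$$\limsup_N\mathbb E(1-p)^m\le\mathbb E(1-p_{q^*})^m .$$
On the other hand, convergence of the increment gives $\mathbb E\,\eta(p)\to\mathbb E\,\eta(p_{q^*})$. We also have $\mathbb Ep=\mathbb Ep_{q^*}=\rho_0$, and the uniformly convergent series
$$\eta(u)=(1-u)-\sum_{m\ge2}\frac{(1-u)^m}{m(m-1)} .$$
These facts force every moment to converge to its upper bound. If $\alpha_+=0$, exchange the roles of $p$ and $1-p$.

Thus $p$ converges in law to $p_{q^*}$, which proves the claim about the risks. The two-variable orthant probability is strictly increasing in the correlation. So the case $m=2$, together with the overlap bound, gives $Q_{12}\to q^*$ in probability. Consequently $|\mathbb E[w^0\mid D]|^2\to q^*$ in probability, and
$$R_N=\mathbb E\,\big|\mathbb E[w^0\mid D]\big|\to\sqrt{q^*}.$$

**Several minimizers.** Scale $(\alpha_+,\alpha_-)$ by $t>0$. As in C.2, the sets of minimizers are ordered in $t$, so they are singletons for all but countably many $t$. They tend to $q_{\min}$ as $t\uparrow1$ and to $q_{\max}$ as $t\downarrow1$. More data cannot lower the optimal overlap or raise the Bayes risk, so the stated bounds follow. ∎

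### C.4 Large data abundance

For the spherical teacher, (7) and (8) force every minimizer to tend to one as $\alpha\to\infty$. As $q\to1$, the density of $U$ divided by $\sqrt{1-q}$ stays bounded and tends pointwise to $\varphi(\tau)$. Dominated convergence in (7) and (8) gives
$$\frac1{\sqrt{1-q}}\sim\varphi(\tau)\Big(\frac{\alpha_+}{\rho_0}+\frac{\alpha_-}{1-\rho_0}\Big)\int\frac{\varphi^2}{\Phi}.$$
The same argument gives
$$2L_q(1/2)=\mathbb E\,\Phi(-|U|)\sim\sqrt{2/\pi}\;\varphi(\tau)\sqrt{1-q}.$$
Combining the two proves (2). ∎
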